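# Local Minimization of Bilinear Matrix Inequalities Stays PLS-Hard under Cost and Relative Data Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of finding a local minimizer of a linear cost subject to a bilinear matrix inequality (BMI), and show that its hardness is stable. For any fixed $\gamma>0$, every problem in the local search class PLS reduces to a BMI in $n$ variables with blocks of order at most two, a single non-convex scalar constraint, and a uniform Mangasarian–Fromovitz margin. Let the cost vector be shifted by any vector of norm at most $n^{-\gamma}$, and let each constraint coefficient suffer any relative error of at most $n^{-\gamma}$. Then every point within distance $1/2$ of a local minimizer, or of an approximate second-order point, reveals a solution of the PLS instance. Unless PLS is tractable, this rules out smoothed polynomial-time and backward-stable polynomial-time algorithms in this perturbation model. Moreover, all approximate second-order points of these BMIs are near-globally optimal, yet a near-globally optimal point is PLS-hard to find. Additive perturbations of the constraint data are not covered.

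## I. INTRODUCTION

Output-feedback, structured and robust controller design lead to optimization under bilinear matrix inequalities (BMIs) [2]. Global solution is NP-hard [3], so practical methods are local and work through convex subproblems [4]. The penalized relaxations of Kheirandishfard, Zohrizadeh and Madani [1] are exact under the Mangasarian–Fromovitz constraint qualification (MFCQ) when the initial point is feasible and the penalty is large. For quadratic programs with regular quadratic constraints, their repeated use converges to a Karush–Kuhn–Tucker (KKT) point [5]. Since a KKT point may be a saddle, it is natural to ask whether any efficient method can reach a local minimizer.

In the worst case the answer is negative. Approaching a local minimizer of a quadratic program is NP-hard [6], and computing a KKT point is CLS-complete [7]. Exact local minimization and KKT computation remain hard with only two negative eigenvalues [8]. Finding second-order stationary points to exponential accuracy is PLS-complete [9]. These results depend on exact data or exponential accuracy. For instance, an arbitrarily small change of cost turns the origin into a strict local minimizer in the construction of [6].

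There are good reasons to expect that perturbation removes the difficulty. Approximate second-order points can be found in time polynomial in the inverse accuracy for smooth unconstrained problems [10] and under linear constraints [11]. The same holds under conic constraints if curvature is measured in a barrier metric [12]. For smooth problems whose approximate second-order points are all nearly optimal, this gives efficient global optimization [13]. Furthermore, the critical points of a semialgebraic problem are well behaved for almost every linear cost [14], and randomly initialized proximal methods then avoid saddles in the weakly convex case [15]. Polynomial rates are known under an additional Lipschitz assumption on the Hessian of the Moreau envelope [16].

The main contribution of this paper is to show that no general polynomial guarantee of this kind exists for BMIs, unless the class PLS of local search problems [18] is tractable. Our instances satisfy MFCQ uniformly, and the relaxations of [1] are exact on them with a polynomial penalty. Still, it is PLS-hard to come within distance $1/2$ of a local minimizer. This remains so after every sufficiently small, inverse-polynomial, additive change of the cost and relative change of the constraint data. The perturbation may be random, as in smoothed analysis [17], or chosen by the algorithm. The result is thus a counterpart, for local optimization, of the smoothed hardness of Nash equilibria [19]. Our second contribution is that the same instances have a benign landscape. All their approximate second-order points are near-globally optimal, but near-optimal points are PLS-hard to find.

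The proof first builds a Boolean energy that tolerates an error in each variable proportional to that variable's total weight. It borrows the use of two circuit copies from [20], [21], and is close in spirit to the hardness of approximate equilibria [22]. Each variable is then attached to a chain of smooth folds, which turns the sign of a first derivative into the sign of a curvature. Folding goes back to [23], and our telescoping identity is a smooth form of the sawtooth expansion of the square in [24].

### A. Notation

Vectors and matrices are written in bold, and $\mathbb S_m$ is the set of real symmetric matrices of order $m$. The norm $\|\cdot\|$ is Euclidean, and $\partial_i$ is the derivative in the $i$th argument. Constants hidden by $O(\cdot)$ are absolute. Bits are encoded as $\pm1$, and a function on $\{\pm1\}^N$ is identified with its multilinear extension.

## II. PROBLEM FORMULATION

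An instance $(p,\mathbf c)$ is the problem

$$\underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\quad \mathbf c^\top\mathbf x\qquad\text{subject to}\quad p(\mathbf x,\mathbf x\mathbf x^\top)\preceq0,\tag{1}$$

where

$$p(\mathbf x,\mathbf X)=\mathbf F_0+\sum_kx_k\mathbf K_k+\sum_{i,j}X_{ij}\mathbf L_{ij}$$

has coefficients in $\mathbb S_m$ and $\mathbf L_{ij}=\mathbf L_{ji}$. Its feasible set is $\mathcal F$. Given an initial point $\check{\mathbf x}$ and a weight $\eta>0$, the penalized relaxation of [1] can be written as

$$\underset{\mathbf x,\ \mathbf H\in\mathcal C}{\text{minimize}}\quad\mathbf c^\top\mathbf x+\eta\|\mathbf x-\check{\mathbf x}\|^2+\eta\operatorname{tr}\mathbf H\qquad\text{subject to}\quad p(\mathbf x,\mathbf x\mathbf x^\top+\mathbf H)\preceq0.\tag{2}$$

Here $\mathcal C$ is the semidefinite, second-order or parabolic cone of [1]. Each of them imposes $H_{ii}\ge0$ and $2|H_{ij}|\le H_{ii}+H_{jj}$. The relaxation is *exact* if $\mathbf H=\mathbf 0$ at every optimal solution.

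## III. PRELIMINARIES

The first definition specifies the perturbations. On the constraints, they have the form of floating-point errors.

**Definition 1 (Perturbation).** An instance $(\tilde p,\tilde{\mathbf c})$ is a *$\sigma$-perturbation* of $(p,\mathbf c)$ if $\|\tilde{\mathbf c}-\mathbf c\|\le\sigma$, and $\tilde p$ is obtained by multiplying each entry of $\mathbf F_0,\mathbf K_k,\mathbf L_{ij}$ by its own factor in $[1-\sigma,1+\sigma]$, preserving symmetry.

The next definition weakens local optimality.

**Definition 2 (Second-Order Point).** A point $\bar{\mathbf x}\in\mathcal F$ is a *$\sigma$-second-order point* of (1) if, for some $\|\mathbf v\|\le\sigma$, it is a local minimizer over $\mathcal F$ of

$$(\mathbf c+\mathbf v)^\top\mathbf x+\sigma\|\mathbf x-\bar{\mathbf x}\|^2 .$$

Every local minimizer qualifies. For a smooth unconstrained objective, the analogous condition holds whenever the gradient has norm at most $\sigma$ and the Hessian is $\succ-2\sigma\mathbf I$.

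We restrict attention to instances that are favorable to the method of [1].

**Definition 3 (Regular Instance).** An instance is *regular* if:

1. The pencil is block diagonal with blocks of order at most two. All blocks are affine in $\mathbf x$ except the scalar block $-\tau-\|\mathbf t\|^2$, where $\tau$ is a coordinate and $\mathbf t$ is a subvector of $\mathbf x$.
2. All data entries lie in $[-n,n]$, and $\emptyset\ne\mathcal F\subseteq[-n,n]^n$.
3. MFCQ holds uniformly: each $\mathbf x\in\mathcal F$ admits $\mathbf b\in[-2n,2n]^n$ with
$$p(\mathbf x,\mathbf x\mathbf x^\top)+\sum_kb_k\Big(\mathbf K_k+2\sum_ix_i\mathbf L_{ki}\Big)\preceq-\tfrac12\mathbf I .$$
4. The relaxation (2) is exact for all three cones, all $\check{\mathbf x}\in\mathcal F$, and all $\eta>1+2\|\mathbf c\|$.

Our reductions start from the standard complete problem for PLS [18].

**Definition 4 (Local Search).** The input is a Boolean circuit $S$ mapping strings of a given length to strings of that length, and a circuit $V$ mapping them to $\{0,\dots,2^b-1\}$. A *solution* is a string $r$ with $V(S(r))\ge V(r)$.

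By adding a leading digit to $V$ and treating solutions separately, we may assume the following. Solutions have $V(r)=0$ and $S(r)=r$. All other strings have $V(r)\ge2^{b-1}$ and $V(S(r))<V(r)$.

## IV. CONSTRUCTION OF THE INSTANCES

This section converts a local search instance into a BMI in three steps.

### A. Boolean Energy

Let $V_j(r)=\lfloor V(r)/2^{b-j}\rfloor$, so that $V_0=0$. For $j=1,\dots,b$, define

$$e_j(r,r')=\min\{3,\ \max\{0,\ V_j(r')-2V_{j-1}(r)+1\}\}.$$

This number lies in $\{1,2\}$ exactly when $V_{j-1}(r')=V_{j-1}(r)$.

Let $C_j$ be a circuit of fan-in two with an *upper input* $r$ and a *lower input* $r''$. It outputs the string $r'\in\{r,S(r'')\}$ with the smaller value of $V$, and the two-bit number $e_j(r,r')$. Pad these circuits to a common number $W$ of wires, inputs included, listed in topological order. A *record* is an arbitrary assignment of bits to the wires.

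Level $j$ consists of two records for $C_j$, flags $\phi_1,\dots,\phi_W\in\{0,1\}$ for each record, and a selector bit. The selector marks one record as *selected* and the other as *spare*. Let $r_j$ be the output string of the selected record. Fix any string $r_0$, and put $r_{b+1}=r_b$.

In a record of level $j$, set $\chi_k=1$ if wire $k$ is wrong and $\chi_k=0$ otherwise. A gate is wrong if it disagrees with its predecessors in the record. An upper or lower input bit is wrong if it differs from the corresponding bit of $r_{j-1}$ or $r_{j+1}$, respectively. The *price* and *guide* of the record are

$$\text{price}=\text{output number}+4\!\!\sum_{k\text{ not a lower input}}\!\!\chi_k,\qquad \text{guide}=\sum_{k=1}^W\phi_k\Big(\chi_k-2+3\sum_{l<k}\chi_l\Big).$$

Let $P_j$ be the price of the selected record and $G_j$ the guide of the spare record. Put $\Gamma=10W^2$, let $R$ be the least power of $4$ with $R\ge1000\Gamma$, and define

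$$\Phi(\mathbf y)=\sum_{j=1}^bR^{-j}\big(P_j+R^{-2}G_j\big)=\sum_{\mathcal A}\Phi_{\mathcal A}\prod_{i\in\mathcal A}y_i .$$

Here $\mathbf y\in\{\pm1\}^N$ lists the bits of all levels. A variable $i$ of level $j$ has *scale* $\varepsilon_i=R^{1-j}$ and *depth* $h_i$, defined by $\varepsilon_i=4^{-h_i}$.

### B. Folding Chains

Let $M$ be a large absolute integer multiple of $NR^3+\max_ih_i+|\{\mathcal A:\Phi_{\mathcal A}\ne0\}|$. Set

$$\kappa=M^{-3},\quad\delta=M^{-5},\quad\theta=M^{-10},\quad\nu=M^{-11},\quad\mu=M^{-21},\quad\beta_k=1+k\nu\kappa .$$

The smooth fold $T(u)=2\sqrt{u^2+\theta^2}-1-\theta$ satisfies

$$T(u)^2+2(1+\theta)T(u)=4u^2+\text{const}.\tag{3}$$

For each $i$, introduce real variables $u_{i0},\dots,u_{ih_i}$, and write $t_i=u_{i0}$ and $y_i=u_{ih_i}$. Impose

$$-1\le t_i\le1,\qquad u_{i,k+1}\ge T(u_{ik})\quad(0\le k<h_i),\qquad\tau\ge-\|\mathbf t\|^2.\tag{4}$$

### C. Coupling and Cost

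The ends of the chains are coupled through

$$Q(\mathbf y)=\sum_i(\beta_{h_i+1}-\nu/M)\,\varepsilon_iy_i^2+\nu\Phi(\mathbf y).$$

Lemma 2 of the Appendix writes $Q$, up to a constant, as $\sum_\ell\omega_\ell q_\ell(\mathbf a_\ell^\top\mathbf y)$, where $\omega_\ell>0$ and each $q_\ell$ is a polynomial convex on $[-7,7]$. For $j=1,\dots,14\mu^{-2}$, let $s_j=-7+j\mu^2$ and impose

$$z_{\ell j}\ge\sqrt{(\mathbf a_\ell^\top\mathbf y-s_j)^2+\mu^2}.\tag{5}$$

With $\alpha_{\ell j}=\mu^2q_\ell''(s_j)/2$ and $m_\ell=(q_\ell'(7)+q_\ell'(-7))/2$, the cost is

$$\tau+\sum_i\sum_{k=1}^{h_i}2(1+\theta)\beta_k4^{-k}u_{ik}+\sum_\ell\omega_\ell\Big(m_\ell\,\mathbf a_\ell^\top\mathbf y+\sum_j\alpha_{\ell j}z_{\ell j}\Big).\tag{6}$$

The coordinates of $\mathbf x$ are $\tau$ and the scaled variables $4^{-k}u_{ik}$ and $\omega_\ell z_{\ell j}$. The folds and the constraints (5) enter the pencil as

$$-\begin{bmatrix}Z+A&B\\B&Z-A\end{bmatrix}\preceq0,\tag{7}$$

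where $(Z,A,B)$ equals $4^{-k}\big((u_{i,k+1}+1+\theta)/2,\ u_{ik},\ \theta\big)$ and $\omega_\ell\big(z_{\ell j},\ \mathbf a_\ell^\top\mathbf y-s_j,\ \mu\big)$, respectively. The other constraints are scalar blocks.

Given $\gamma>0$, add nonnegative padding coordinates of unit cost until $n^{-\gamma}\le M^{-84}$. Coordinates other than $\mathbf t$ are called *auxiliary*, and each receives the upper bound $n$.

## V. HARDNESS UNDER PERTURBATION

The first theorem states that the whole neighborhood of the constructed instance is hard.

**Theorem 1.** *Fix $\gamma>0$. The construction of Section IV runs in polynomial time and produces a regular instance with rational data. Let $\sigma=n^{-\gamma}$, and let $\bar{\mathbf x}$ be any $\sigma$-second-order point of any $\sigma$-perturbation of this instance. If $\|\mathbf x-\bar{\mathbf x}\|_\infty\le1/2$, then a solution of the local search instance can be read from the signs of $\mathbf x$, without knowledge of the perturbation.*

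*Proof.* See the Appendix. ∎

**Corollary 1.** *Fix $\gamma>0$ and let $\sigma=n^{-\gamma}$. Suppose that some problem in PLS has no randomized polynomial-time algorithm. Then no randomized polynomial-time algorithm can output, on all regular instances and with inverse-polynomial probability, a point within distance $1/2$ of any one of the following:*

1. *a local minimizer of the smoothed instance, in which independent Gaussians of standard deviation $\sigma/n$, rounded to polynomially many bits, are applied additively to $\mathbf c$ and as relative errors to the entries of $p$;*
2. *a local minimizer of a $\sigma$-perturbation chosen by the algorithm;*
3. *a local minimizer over $\mathcal F$ of $\mathbf c^\top\mathbf x+\eta\|\mathbf x-\check{\mathbf x}\|^2$, where the algorithm chooses $\check{\mathbf x}\in\mathcal F$ and $0\le\eta\le\sigma/(4n^{3/2})$.*

*Proof.* The first case is a $\sigma$-perturbation except with exponentially small probability. In the third case, a local minimizer $\bar{\mathbf x}$ satisfies Definition 2 with $\mathbf v=2\eta(\bar{\mathbf x}-\check{\mathbf x})$. Theorem 1 therefore applies in all three cases. Solutions can be verified, so repetition amplifies the success probability. ∎

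The second theorem shows that the difficulty is not caused by poor local minima.

**Theorem 2.** *In the setting of Theorem 1, there is a number $\Delta\ge\sigma$ such that the following holds for every $\sigma$-perturbation, with optimal cost $\mathrm{OPT}$. Every $\sigma$-second-order point has cost at most $\mathrm{OPT}+\Delta$. From any rational feasible point of cost at most $\mathrm{OPT}+50\Delta$, a solution of the local search instance can be computed in polynomial time.*

*Proof.* See the Appendix. ∎

Blocks of order two are essential when the algorithm chooses the perturbation. Consider minimizing $\mathbf c^\top\mathbf x-\|\mathbf t\|^2$ over a polytope. Moving from $\mathbf x$ to a vertex $\mathbf x^+$ that minimizes the linearized objective gains at least $\|\mathbf t^+-\mathbf t\|^2$. If the objective has range $D$, then $\|\mathbf t^+-\mathbf t\|\le\sigma/4$ within $1+16D/\sigma^2$ steps. Now add $2(\mathbf t^+-\mathbf t)$ to the cost of $\mathbf t$, and add a small multiple of the sum of the inward normals active at $\mathbf x^+$. This makes $\mathbf x^+$ a strict local minimizer.

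## VI. CONCLUSIONS

Approaching a local minimizer of a BMI is PLS-hard even when MFCQ holds uniformly, the penalized relaxations are exact, and every approximate second-order point is nearly optimal. The hardness survives additive changes of the cost and relative changes of the constraint data of size $n^{-\gamma}$. Unless PLS is tractable, polynomial-time guarantees of local optimality for sequential convex methods therefore need assumptions beyond MFCQ and a generic cost. The instances contain exponentially small entries, so our proofs do not apply to additive noise in the constraint data. They also make no claim about first-order KKT points.

## APPENDIX

We first analyze the Boolean energy.

**Lemma 1.**

(a) *$\Phi$ has degree at most six and polynomially many monomials, and $\sum_{\mathcal A\ni i}|\Phi_{\mathcal A}|\le\varepsilon_i$ for all $i$.*

(b) *On $\{\pm1\}^N$, $P_1$ is a positive integer that depends only on level one, and $|R\Phi-P_1|\le1/500$. If $P_1=1$, then $r_1$ is a solution.*

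(c) *If no flip of a single variable $i$ lowers $\Phi$ by $R^{-3}\varepsilon_i$ or more, then $P_1=1$.*

*Proof.* (a) Each $\chi_k$ depends on at most four bits. Counting a flag and a selector, each $P_j$ and $G_j$ is a linear combination of $\{0,1\}$-valued functions of at most six bits. The absolute coefficients of this combination sum to at most $2\Gamma$. By the Cauchy–Schwarz inequality, the absolute multilinear coefficients of each such function sum to at most $8$. A variable of level $j$ occurs only in $P_j$, $P_{j+1}$, $G_{j-1}$, $G_j$ and $G_{j+1}$, whose weights are at most $R^{-j}$. Hence the sum in question is at most $80\Gamma R^{-j}\le\varepsilon_i$.

(b) Since $|P_j|,|G_j|\le\Gamma$, we have $|R\Phi-P_1|\le2\Gamma/R$. The price ignores lower inputs and $r_0$ is fixed, so $P_1$ depends only on level one. If a priced wire is wrong, then $P_1\ge4$. Otherwise $P_1=e_1(r_0,r_1)=1+V_1(r_1)$.

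(c) The wires and flags of the spare record of level $j$ affect only $G_j$, whose weight is $R^{-3}\varepsilon_i$. The coefficient of $\phi_k$ is at most $-1$ if no earlier wire is wrong, and at least $1$ otherwise. Hence $\phi_k=1$ exactly in the former case. If some wire were wrong, flipping the first wrong wire would lower $G_j$ by one. The spare record is therefore correct, and its price is

$$\min\{e_j(r_{j-1},r_{j-1}),\ e_j(r_{j-1},S(r_{j+1}))\}\le2.\tag{8}$$

Flipping the selector replaces $P_j$ by (8). It changes the other terms of $\Phi$ by at most $8\Gamma R^{-j-1}\le R^{-j}/2$ in total. Since prices are integers, $P_j$ is at most (8). In particular, the selected record has no wrong priced wire, and $P_j=e_j(r_{j-1},r_j)\le2$.

We know that $P_1\ge1$. Suppose $P_j\in\{1,2\}$. Any string $r$ with $V_j(r)<V_j(r_j)$ has $e_j(r_{j-1},r)<P_j$. Comparison with (8) gives

$$V_j(r_{j+1})\ge V_j(S(r_{j+1}))\ge V_j(r_j).$$

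For $j<b$ this implies $P_{j+1}\ge1$, so all $P_j$ lie in $\{1,2\}$. For $j=b$ it says that $r_b$ is a solution. Finally, $V_{j-1}(r_j)=V_{j-1}(r_{j-1})$ for all $j$. Thus $V_1(r_1)=V_1(r_b)=0$ and $P_1=1$. ∎

The next lemma supplies the decomposition used in Section IV-C.

**Lemma 2.** *Up to a constant, $Q=\sum_\ell\omega_\ell q_\ell(\mathbf a_\ell^\top\mathbf y)$ with at most $M$ terms and the following properties.*

- *Each $\mathbf a_\ell\in\{0,\pm1\}^N$ has at most six nonzero entries.*
- *The weights $\omega_\ell$ of the terms involving $y_i$ lie in $(0,\varepsilon_i]$ and sum to at most $2\varepsilon_i$.*
- *Each $q_\ell$ has degree at most six, coefficients $O(1)$, and $q_\ell''\ge1$ on $[-7,7]$.*

*Moreover, for $|s|\le6.5$, the first two derivatives of*

$$m_\ell s+\sum_j\alpha_{\ell j}\sqrt{(s-s_j)^2+\mu^2}$$

*differ from those of $q_\ell$ by $O(\mu)$.*

*Proof.* Let $|\mathcal A|=d\ge1$, and let $\mathbf a$ range over the sign vectors supported on $\mathcal A$. Then

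$$\prod_{i\in\mathcal A}y_i=2^{-d}\sum_{\mathbf a}\Big(\prod_{i\in\mathcal A}a_i\Big)\frac{(\mathbf a^\top\mathbf y)^d}{d!},\qquad\sum_{i\in\mathcal A}y_i^2=2^{-d}\sum_{\mathbf a}(\mathbf a^\top\mathbf y)^2 .$$

Hence $\nu\Phi_{\mathcal A}\prod_{i\in\mathcal A} y_i+100\nu|\Phi_{\mathcal A}|\sum_{i\in\mathcal A} y_i^2$ is a sum of $2^d$ terms with $\omega=2^{-d}\nu|\Phi_{\mathcal A}|$ and $q(s)=100s^2\pm s^d/d!$. By Lemma 1(a), the rest of $Q$ is $\sum_i\varepsilon_iw_iy_i^2$ with $w_i\in[1/2,2]$. For these terms take $\omega=\varepsilon_i$ and $q(s)=w_is^2$.

For the last claim, start from

$$q_\ell(s)=\text{const}+m_\ell s+\tfrac12\int_{-7}^7|s-s'|\,q_\ell''(s')\,ds' .$$

Let $\varphi(s)=\sqrt{s^2+\mu^2}$. Then $\int|\varphi'-\operatorname{sign}|=2\mu$, and $\varphi''/2$ is a probability density with first absolute moment $\mu$. Replacing $|\cdot|$ by $\varphi$ therefore changes the first two derivatives by $O(\mu)$. The differentiated integrands have total variation $O(1/\mu)$, so passing to a Riemann sum of mesh $\mu^2$ costs another $O(\mu)$. ∎

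From now on, fix a perturbed pencil $\tilde p$ and a vector $\hat{\mathbf c}$ with $\|\hat{\mathbf c}-\mathbf c\|\le2\sigma$. Recall that $\sigma\le M^{-84}$, and put $\xi=M^{-9}$ and $\mathcal J=[-1-3\sigma,1+3\sigma]$.

The perturbed bounds confine $\mathbf t$ to a box $\mathcal B$ whose endpoints are within $3\sigma$ of $\pm1$. The non-convex constraint becomes $\tau\ge-\sum_i(1+O(\sigma))t_i^2$.

**Lemma 3.** *The perturbed blocks (7) are equivalent to $u_{i,k+1}\ge T_{ik}(u_{ik})$ and $z_{\ell j}\ge Z_{\ell j}(\mathbf y)$. These right-hand sides are smooth and convex, and involve the same variables as before. For arguments in $\mathcal J$, they and their first two derivatives differ from the nominal ones by $O(\sigma/\theta^2)$ and $O(\sigma/\mu^2)$, respectively. In particular, $T_{ik}(\mathcal J)\subseteq[-1,1]$.*

*Proof.* Divide the block by its scale, $4^{-k}$ or $\omega_\ell$. A positive diagonal congruence restores the nominal coefficients of the variable in $Z$. The constraint then reads

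$$\begin{bmatrix}Z+A_1&B'\\B'&Z-A_2\end{bmatrix}\succeq0,\quad\text{that is,}\quad Z\ge\frac{A_2-A_1}2+\sqrt{\Big(\frac{A_1+A_2}2\Big)^2+B'^2}.$$

The affine functions $A_1,A_2$ have coefficients within $O(\sigma)$ of those of $A$, and $B'=(1+O(\sigma))B$. The derivatives of $\sqrt{A^2+B^2}$ of orders one to three are $O(B^{-2})$, which gives the estimates. Lastly, $T(\mathcal J)\subseteq[-1+\theta,1-\theta/2]$. ∎

For $\mathbf t\in\mathcal B$, let $\hat{\mathbf x}(\mathbf t)$ be the point at which every auxiliary coordinate equals its lower bound. It is smooth in $\mathbf t$. Its auxiliary coordinates are at most $14$, so it is feasible. We now compute its cost.

**Lemma 4.** *We have $\hat{\mathbf c}^\top\hat{\mathbf x}(\mathbf t)=\nu f(\mathbf t)$, where*

$$f(\mathbf t)=\sum_i\sum_{k=0}^{h_i}4^{-k}\rho_{ik}(u_{ik})+\Psi(\mathbf y).$$

*On $\mathcal J$, the first two derivatives of $\rho_{ik}(u)-\kappa u^2$ are at most $\xi$ in absolute value. On $\mathcal J^N$, the derivatives $\partial_i$ and $\partial_i^2$ of $\Psi-\Phi+M^{-1}\sum_j\varepsilon_jy_j^2$ are at most $\xi\varepsilon_i$ in absolute value.*

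*Proof.* Consider chain $i$ and suppress its index. Let $v_k$ be the entry of $\hat{\mathbf c}-\mathbf c$ belonging to the coordinate $4^{-k}u_k$. Redefine $\beta_0=1+O(\sigma)$ so that the cost of $\tau$ contributes $-\beta_0u_0^2$. Set

$$\nu\rho_k(u)=v_ku+\tfrac14\beta_{k+1}\big(T_k(u)^2+2(1+\theta)T_k(u)\big)-\beta_ku^2\qquad(k<h),$$

$$\nu\rho_h(u)=v_hu+(\beta_{h+1}-\beta_h)u^2 .$$

By (3) and Lemma 3, the first two derivatives of $\rho_k-\kappa u^2$ are $O(\sigma/(\theta^2\nu))$. If the folds after $u_k$ hold with equality, telescoping gives

$$\sum_{j\ge k}v_j4^{-j}u_j+\sum_{j>k}2(1+\theta)\beta_j4^{-j}u_j+\beta_{h+1}4^{-h}u_h^2=\beta_k4^{-k}u_k^2+\nu\sum_{j\ge k}4^{-j}\rho_j(u_j).\tag{9}$$

Define $\Psi$ by equating $\nu\Psi(\mathbf y)+\sum_i\beta_{h_i+1}\varepsilon_iy_i^2$ with the last sum in (6). In that sum, use $z_{\ell j}=Z_{\ell j}(\mathbf y)$ and the perturbed values of $\alpha_{\ell j}$. Summing (9) with $k=0$ over all chains yields the formula for $f$.

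Each term $\ell$ has $14\mu^{-2}$ variables $z_{\ell j}$, whose second derivatives are $O(1/\mu)$. Also $\sum_j\alpha_{\ell j}=O(1)$. By Lemmas 2 and 3, its derivative errors are $O(\mu+\sigma/\mu^3)\,\omega_\ell=O(\mu)\,\omega_\ell$. Summing over the terms involving $y_i$ and dividing by $\nu$ gives $O(M^{-10})\varepsilon_i\le\xi\varepsilon_i$. ∎

For chain $i$, again without its index, define

$$g_h=\rho_h'(u_h)+\partial_i\Psi(\mathbf y)/\varepsilon_i,\qquad g_k=\rho_k'(u_k)+\tfrac14T_k'(u_k)\,g_{k+1}.\tag{10}$$

Thus $4^{-k}g_k$ is the total derivative of $\sum_{j\ge k}4^{-j}\rho_j+\Psi$ with respect to $u_k$, and $g_0=\partial_if$. Lemmas 1(a) and 4 give $|\partial_i\Psi|\le1.5\,\varepsilon_i$. Since $|T_k'|\le2+\xi$, induction gives $|g_k|\le2$.

The following lemma shows that no admissible cost can loosen a fold.

**Lemma 5.** *For each $\mathbf t\in\mathcal B$, the feasible points with this value of $\mathbf t$ form a convex set. On that set, $\hat{\mathbf x}(\mathbf t)$ is the unique minimizer of $\hat{\mathbf c}^\top\mathbf x$.*

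*Proof.* With $\mathbf t$ fixed, order the auxiliary coordinates so that each lower bound reads $x_j\ge L_j(\mathbf x)$, with $L_j$ a convex function of earlier coordinates. Convexity follows. At $\hat{\mathbf x}(\mathbf t)$, define backward

$$\lambda_j=\hat c_j+\sum_{j'>j}\lambda_{j'}\,\partial_jL_{j'} .$$

This is the derivative of the cost in $x_j$ when all later coordinates follow their lower bounds.

For $\tau$, the padding coordinates and the coordinates $\omega_\ell z_{\ell j}$, we have $\lambda_j=\hat c_j\ge\mu^2/2-2\sigma>0$. For a coordinate $4^{-k}u_k$ with $k\ge1$, equation (9) gives

$$\lambda_j=2\beta_k(1+\theta+u_k)+\nu g_k\ge2\theta-2\nu>0 .$$

The convex function $\hat{\mathbf c}^\top\mathbf x+\sum_j\lambda_j(L_j(\mathbf x)-x_j)$ of the auxiliary coordinates is stationary at $\hat{\mathbf x}(\mathbf t)$. It is therefore at least $\hat{\mathbf c}^\top\hat{\mathbf x}(\mathbf t)$ everywhere. At any other feasible point with this $\mathbf t$, it is strictly less than $\hat{\mathbf c}^\top\mathbf x$. ∎

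Call an index $i$ *settled* if $|y_i|\ge1-12M^{-2}$ and $y_i\,\partial_i\Psi(\mathbf y)<0$.

**Lemma 6.** *If some position $l$ of chain $i$ has $|u_l|\ge1-3\delta$ and $\operatorname{sign}(u_l)\,g_l\le\kappa$, then $i$ is settled.*

*Proof.* Let $s=\operatorname{sign}(u_l)$ and $\pi_j=\prod_{k=l}^{j-1}\big(T_k'(u_k)/4\big)$. Since $h\le M$, we have $|\pi_j|\le1.01\cdot2^{l-j}$. Unrolling (10) gives

$$sg_l=\sum_{j=l}^hs\pi_j\rho_j'(u_j)+s\pi_h\,\partial_i\Psi/\varepsilon_i .$$

The term $j=l$ is at least $1.99\kappa$. If $l<h$, then $s\pi_{l+1}=1/2+O(\delta)$ and $u_{l+1}=1+O(\delta)$, so the next term is at least $0.99\kappa$. The terms with $j\ge l+2$ total at most $1.02\kappa$ in absolute value. The sum over $j$ is thus at least $1.9\kappa$, and

$$s\pi_h\,\partial_i\Psi/\varepsilon_i\le-0.9\kappa.\tag{11}$$

In particular, $2^{h-l}\le3/\kappa$.

From $T_k(u)\ge2|u|-1-2\theta$ we obtain

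$$1-u_{k+1}+2\theta\le2\,(1-|u_k|+2\theta).$$

Hence $1-u_j\le2^{j-l}\cdot4\delta\le12M^{-2}$ for $l<j\le h$. It follows that $|y_i|\ge1-12M^{-2}$ and that $s\pi_h$ has the sign of $y_i$. Both facts also hold when $l=h$. Inequality (11) completes the proof. ∎

We can now show that an unsettled index always permits descent.

**Lemma 7.** *Let $\bar{\mathbf x}$ be a local minimizer of $\hat{\mathbf c}^\top\mathbf x+\sigma\|\mathbf x-\bar{\mathbf x}\|^2$ over the perturbed feasible set. Then $\bar{\mathbf x}=\hat{\mathbf x}(\bar{\mathbf t})$, and every index is settled.*

*Proof.* By first-order optimality, $\bar{\mathbf x}$ minimizes $\hat{\mathbf c}^\top\mathbf x$ on the convex set of Lemma 5. So $\bar{\mathbf x}=\hat{\mathbf x}(\bar{\mathbf t})$.

Suppose that $i$ is not settled. If $\bar t_i$ is an endpoint of its interval, then optimality gives $\operatorname{sign}(u_0)\,g_0\le0$, contrary to Lemma 6. Hence $\bar t_i$ is interior.

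Let $p_k=\prod_{j<k}(T_j'(u_j)/2)^2$, so that $0\le p_k\le2$. The chain rule gives

$$\partial_i^2f=\sum_{k<h}p_k\Big(\rho_k''(u_k)+\tfrac14g_{k+1}T_k''(u_k)\Big)+p_h\Big(\rho_h''(u_h)+\partial_i^2\Psi/\varepsilon_i\Big).$$

Since $\Phi$ is multilinear, Lemma 4 gives $\partial_i^2\Psi/\varepsilon_i\le-1/M$. For the folds we distinguish two cases.

- If $|u_k|>\delta$, then $0\le T_k''(u_k)\le2\theta^2/\delta^3+\xi\le\kappa$.
- If $|u_k|\le\delta$, then $u_{k+1}\le-1+3\delta$. Lemma 6 therefore forces $g_{k+1}<-\kappa$.

Consequently,

$$\partial_i^2f\le6\kappa(M+1)-\frac{p_h}M-\frac\kappa4\sum_{k<h,\ |u_k|\le\delta}p_kT_k''(u_k).\tag{12}$$

If $(T_k'(u_k)/2)^2\ge1-1/(2M)$ for all $k<h$, then $p_h\ge1/2$. Otherwise take the first $k$ for which this fails. Then $p_k\ge1/2$, and $\zeta=\theta^2/(u_k^2+\theta^2)$ is at least $1/(3M)$, because $(T'(u_k)/2)^2=1-\zeta$. Hence $|u_k|\le\delta$ and

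$$T_k''(u_k)\ge2\zeta^{3/2}/\theta-\xi\ge M^8 .$$

In both cases, (12) gives $\partial_i^2f\le-1/(4M)$.

Only $O(M^{43})$ coordinates of $\hat{\mathbf x}$ depend on $t_i$, and each has derivative $O(1)$. Along the feasible curve $t_i\mapsto\hat{\mathbf x}(\mathbf t)$, the objective therefore has second derivative

$$\nu\,\partial_i^2f+2\sigma\|\partial_i\hat{\mathbf x}\|^2\le-\tfrac14M^{-12}+O(M^{-41})<0$$

at $\bar{\mathbf t}$. This contradicts local minimality. ∎

*Proof of Theorem 1.* The number $M$, the dimension $n$ and all bit lengths are polynomial in the size of the local search instance. Conditions 1 and 2 of Definition 3 follow from the construction and Lemma 2.

For condition 3, let $\mathbf x^\circ$ have $\mathbf t=\mathbf 0$, $\tau=N+1$, all coordinates $\omega_\ell z_{\ell j}$ equal to $15$, and all other coordinates equal to $1$. Every affine block is $\preceq-\mathbf I/2$ at $\mathbf x^\circ$. Take $\mathbf b=\mathbf x^\circ-\mathbf x$. The linearization of the non-convex block then equals $\|\mathbf t\|^2-N-1\le-1$.

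For condition 4, let $(\mathbf x,\mathbf H)$ solve (2). Comparison with $(\check{\mathbf x},\mathbf 0)$ gives $\|\mathbf x-\check{\mathbf x}\|\le\|\mathbf c\|/\eta$. Suppose that $\operatorname{tr}\mathbf H>0$. If $\tau\ge0$, then setting $\mathbf H=\mathbf 0$ preserves feasibility and lowers the objective. If $\tau<0$, multiply $\mathbf H$ by $1-s$ and raise $\tau$ by $s\operatorname{tr}\mathbf H$. This is feasible for small $s>0$, and the derivative of the objective at $s=0$ is at most $(1+2\|\mathbf c\|-\eta)\operatorname{tr}\mathbf H<0$. Thus $\operatorname{tr}\mathbf H=0$, and so $\mathbf H=\mathbf 0$.

Now let $\bar{\mathbf x}$ be a $\sigma$-second-order point of $(\tilde p,\tilde{\mathbf c})$. Apply Lemma 7 with $\hat{\mathbf c}=\tilde{\mathbf c}+\mathbf v$, and let $\bar{\mathbf y}$ be the sign vector of $\mathbf y$. Since every index is settled, $\|\bar{\mathbf y}-\mathbf y\|_\infty\le12M^{-2}$, and Lemma 4 gives $\bar y_i\,\partial_i\Phi(\mathbf y)\le3\varepsilon_i/M$. By Lemma 1(a), replacing $\mathbf y$ by $\bar{\mathbf y}$ changes $\partial_i\Phi$ by $O(M^{-2})\varepsilon_i$. Flipping $\bar y_i$ therefore lowers $\Phi$ by

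$$2\bar y_i\,\partial_i\Phi(\bar{\mathbf y})\le8\varepsilon_i/M<R^{-3}\varepsilon_i .$$

By Lemma 1, the string $r_1$ encoded in $\bar{\mathbf y}$ is a solution. The variables of level one have depth zero, so they are coordinates of $\bar{\mathbf x}$ of absolute value greater than $1/2$. Their signs are shared by $\mathbf x$. ∎

*Proof of Theorem 2.* Put $\Delta=\nu/(100R)\ge\sigma$. For $\mathbf t\in\mathcal B$, let $\mathbf y^\circ$ be the vector $\mathbf y$ of $\hat{\mathbf x}(\mathbf t)$, clipped to $[-1,1]^N$. Apply Lemma 4 with $\hat{\mathbf c}=\tilde{\mathbf c}$. It shows that $f(\mathbf t)=\Phi(\mathbf y^\circ)+\text{const}+O(N/M)$. The bounds in Lemma 1(b) extend to $[-1,1]^N$ by multilinearity. Hence there is a constant $C$ such that, throughout $\mathcal B$,

$$\Big|\frac R\nu\,\tilde{\mathbf c}^\top\hat{\mathbf x}(\mathbf t)-C-P_1(\mathbf y^\circ)\Big|\le\frac1{400},\qquad P_1(\mathbf y^\circ)\ge1.\tag{13}$$

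By Lemma 5, $(R/\nu)\,\mathrm{OPT}\ge C+1-1/400$.

At a $\sigma$-second-order point, the proof of Theorem 1 gives $P_1(\bar{\mathbf y})=1$. Therefore $P_1(\mathbf y^\circ)\le1+O(RNM^{-2})\le1+1/200$. By (13), the cost of this point is at most

$$\frac\nu R\Big(C+1+\frac3{400}\Big)\le\mathrm{OPT}+\Delta .$$

This proves the first assertion. A global minimizer exists by compactness and is a $\sigma$-second-order point, so the left-hand side also bounds $\mathrm{OPT}$ from above.

Finally, let $\mathbf x$ be feasible with cost at most $\mathrm{OPT}+50\Delta$. By Lemma 5, $\hat{\mathbf x}(\mathbf t)$ costs no more. Then (13) gives $P_1(\mathbf y^\circ)\le1.51$. The arguments of $P_1$ are clipped coordinates of $\mathbf x$, because level one has depth zero. As $P_1$ is multilinear, they can be rounded to $\pm1$ one at a time without increasing it. The resulting vertex has $P_1<2$, hence $P_1=1$, and it encodes a solution by Lemma 1(b). ∎
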